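# UNAMBIGUOUS PARSING IN SUBQUADRATIC STORAGE AND SUBLINEAR DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Parallel chart parsers keep a record for every derivable substring and therefore use at least quadratic storage in the worst case. We show that, for a fixed unambiguous grammar, the chart can be streamed instead of stored while depth remains sublinear. For input length $n$ and any $1\le L\le n$, a deterministic parallel random-access machine parses in $\tilde O(L)$ steps with $O(n^{3/2}+n^{\omega+\varepsilon}/L^{\omega-1})$ processors and memory words, where $\omega$ is the matrix-multiplication exponent. Consequently, a fixed averaging-hard-attention transformer with constant width, logarithmic precision, unmasked heads, and supplied position fields parses with $O(n^{3/2})$ tokens and $O(n^{0.64})$ loops. Strictly causal heads achieve $O(n^{3/2})$ tokens with polynomially many loops. We complement these constructions with two reductions to fixed unambiguous grammars. A storage exponent below $3/2$ in polynomial time would evaluate a class of succinct unambiguous circuits in time polynomial, and space truly sublinear, in their size. A work exponent below $2$ would beat exhaustive search for space-bounded verifiers with unique witnesses. If neither speedup is possible, our parallel tradeoff is optimal up to a factor $n^{\varepsilon}(n/L)^{\omega-2}$.

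## 1 INTRODUCTION

A looped transformer has two resources that can grow with its input: token positions, which provide storage, and repetitions of its block, which provide depth. Context-free parsing is a natural setting in which to measure how they trade against each other. For unambiguous grammars, Jerad et al. (2026) achieve $O(\log^2 n)$ loops with $O(n^3)$ padding. Anonymous (2026) lowers the padding to $O(n^{\omega+\varepsilon})$ under strictly causal attention, and investigates what prevents a further reduction to $n^2$, the size of the chart.

Chart size looks like a natural endpoint, because any entry may be needed again much later. Discarded entries can be regenerated, but regeneration follows derivations whose height may be linear in $n$. Exploring many derivations at once creates a backlog that may be as large as the chart. A parser with both small storage and small depth has to overcome these two problems together.

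> **RQ1** *How little storage suffices for unambiguous parsing at a given depth?*

We give a tradeoff for every depth budget. It starts at $n^{\omega+\varepsilon}$ for polylogarithmic depth, passes below chart size before depth $n^{0.28}$, and reaches $O(n^{3/2})$ before depth $n^{0.64}$. The algorithm runs on a parallel random-access machine (PRAM) and transfers to transformers with unmasked heads. A separate construction attains $O(n^{3/2})$ storage under strict causality, with polynomially many loops. Both transformer constructions use supplied position fields (Section 3).

> **RQ2** *What would a better tradeoff imply?*

We encode general computations in fixed grammars that are unambiguous on all words, including malformed encodings. One reduction shows that polynomial-time parsing below storage $n^{3/2}$ would give a truly sublinear-space evaluation method for succinct unambiguous circuits. A second relates the product of processors and depth to exhaustive search. These barriers are conditional on the hardness of the encoded problems (Section 4).

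**Implications.** For unambiguous grammars, the chart limits neither storage alone nor storage at sublinear depth. If $\omega=2$ and both barriers hold, the optimal PRAM storage at depth $L$ is $\max\{n^{3/2},n^2/L\}$, up to factors $n^\varepsilon$.

## 2 BACKGROUND AND COMPUTATIONAL MODEL

### 2.1 Grammars and items

Grammars are fixed and have rules $A\to BC$ and $A\to a$. We assume that every nonterminal derives some word and has at most one tree for each word. Every unambiguous grammar can be put in this form, apart from the empty word. Bounds concern sufficiently large $n$.

An *item* $x=A[i,j)$ has length $|x|=j-i$. It is *true* if $A$ derives $w_i\cdots w_{j-1}$. Write $X_h$ for the set of true items of length at most $h$. Then $|X_h|=O(nh)$, and the chart $X_n$ has at most $N=O(n^2)$ items.

### 2.2 Ports and joins

A rule $A\to BC$ and a position $k$ define two *opposite ports*: the true items $B[i,k)$ and the true items $C[k,j)$. There are $O(n)$ ports, each item belongs to $O(1)$ of them, and the items of a port have distinct lengths.

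A *join* combines one item from each of two opposite ports into $A[i,j)$. By unambiguity, each true item of length at least two results from exactly one join (Kasami & Torii, 1969). Hence

$$\sum_{\text{opposite ports }\{Q,Q'\}}|Q|\,|Q'|\le N. \tag{1}$$

The two joined items are the *parts* of the result. The longer is its *major* part and the other its *minor* part. On ties, the left part is major.

### 2.3 Attention model and resource budgets

We use the averaging-hard-attention transformers (AHATs) of Anonymous (2026), following Merrill & Sabharwal (2025). A head averages the values at the positions of maximum score. Heads and ReLU maps act on constantly many separately normalized projections. Parameters are fixed, width is constant, and scalars have $O(\log n)$ bits. A *strictly causal* head sees only earlier positions, and an *unmasked* head sees all positions.

*Supplied position fields* give each token a base $B$ and the constantly many base-$B$ digits of $n$ and of its position. This is a special case of the public-table model of Anonymous (2026). Storage counts all tokens.

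PRAMs are deterministic, allow concurrent reads, and have $O(\log n)$-bit words. Their storage counts processors and memory words. The notation $\tilde O$ hides a power of $\log n$ that may depend on $\varepsilon$. The exponent $\omega$ is taken in characteristic zero.

## 3 PARSING WITHOUT STORING THE CHART

Table 1: **Transformer bounds for fixed unambiguous grammars.** Numerical exponents use $\omega<2.372$ (Alman et al., 2025). With the recently announced bound $\omega\le9/4$ (OpenAI, 2026), the loop exponents become $1/5+\varepsilon$ and $3/5+\varepsilon$.

| Construction | Attention | Storage | Loops |
|---|---|---|---|
| Jerad et al. (2026) | Mixed masks | $O(n^3)$ | $O(\log^2n)$ |
| Anonymous (2026) | Strictly causal | $O(n^{\omega+\varepsilon})$ | $O(\log^2n)$ |
| Theorem 3.1 | Unmasked | $O(n^2)$ | $O(n^{0.28})$ |
| Theorem 3.1 | Unmasked | $O(n^{3/2})$ | $O(n^{0.64})$ |
| Theorem 3.2 | Strictly causal | $O(n^{3/2})$ | $n^{O(1)}$ |

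### 3.1 Parallel parsing by streamed forests

**Theorem 3.1 (Storage–depth tradeoff).** *Fix an unambiguous grammar and $\varepsilon>0$.*

*(i) For every $1\le L\le n$, a PRAM with $p=O(n^{1+\varepsilon}(n/L)^{\omega-1})$ processors and $O(n^{3/2}+p)$ words decides membership in $\tilde O(L)$ steps. On accepted inputs it outputs the parse tree.*

*(ii) For every fixed rational $\alpha\in[0,1]$, a looped AHAT with unmasked heads and supplied position fields does the same with $O(n^{3/2}+n^{\omega-\alpha(\omega-1)+\varepsilon})$ tokens and $O(n^{\alpha+\varepsilon})$ loops.*

**Covers.** We retain a set containing one part of every join. Equation (1) permits such a set of size $O(n^{3/2})$. Linking each item to its other part turns the chart into a forest that can be traversed without remembering visited items.

**Long paths and large backlogs.** A wavefront crosses this forest in bands of about $n/L$ lengths. Matrix products contract the paths inside each band. When the backlog beyond the wavefront becomes too large, we pause, find many pending subtrees of similar size, and traverse them completely in parallel. The similarity in size ensures that the pause does enough permanent work to pay for its duration.

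**Constructing the cover.** The cover is built by doubling the maximum length. An item whose possible partners are too numerous to store is itself stored, and its partners are regenerated later. Partners of length about $v$ need to be regenerated only once per $v$ lengths of progress, so each scale costs $\tilde O(L)$ steps. Appendix B gives the proof.

### 3.2 Causal parsing by reusable probe banks

**Theorem 3.2 (Strictly causal construction).** *For every fixed unambiguous grammar, a strictly causal looped AHAT with supplied position fields decides membership using $O(n^{3/2})$ tokens and polynomially many loops. On accepted inputs it retains the parse tree.*

This does not follow from a sequential space bound, since a causal token cannot pass a result back to an earlier workspace. We instead write the cover once, and add enough items to cut the forest into components of size about $\sqrt n$. Each length receives a bank of that many tokens, which cycles through the components. Later tokens test chart membership by watching a bank for one full cycle (Appendix C).

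## 4 BARRIERS TO FURTHER IMPROVEMENT

Fix an integer function $m=m(s)$ with $\log_2 s\le m=o(s)$, computable in time polynomial in $s$. An instance is a pair $(y,s)$, where $y$ is a word of length at most $2^m$.

### 4.1 Storage and circuit evaluation

An *in-place circuit family* is specified by a deterministic machine $f$. It has read-only inputs $y$, $d\le m$, $e\in\{0,1\}^m$, and $a\in\{0,1\}$. Its main tape has $s$ bits, where $3\mid s$, and initially holds $g$. Using $O(m)$ further bits and time $2^{O(m)}$, it either fails or leaves a word $f(y,d,e,a,g)$ on the main tape.

The gates are the pairs $(d,g)$, and all gates $(0,g)$ are true. For $d\ge1$, *term* $e$ of $(d,g)$ is true if, for both values of $a$, the word $f(y,d,e,a,g)$ is defined and names a true gate at level $d-1$. A gate is the disjunction of its terms. The output gate is $(m,0^s)$. The family is *unambiguous* if, on every instance, every gate has at most one true term.

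Evaluation by levels uses about $2^s$ bits. Recursive evaluation uses little space but time $2^{O(m^2)}$, a bound superpolynomial in $2^s$ when $m\gg\sqrt s$.

**Theorem 4.1 (Storage barrier).** *Evaluation of any unambiguous in-place circuit family reduces, in time $2^{2s/3+o(s)}$, to one membership query for a fixed unambiguous grammar.*

*Consequently, let $0<\varepsilon\le1/2$, and suppose that every unambiguous language has a polynomial-time recognizer using $O(n^{3/2-\varepsilon})$ words. Then every such family can be evaluated in time $2^{O(s)}$ and space $2^{(1-2\varepsilon/3)s+o(s)}$.*

An AHAT with polynomially many tokens and loops can be simulated in polynomial time with $O(1)$ words per token. This barrier therefore applies to transformers under either mask.

### 4.2 Work and exhaustive search

A *unique-witness verifier* is a deterministic machine with read-only inputs $y$ and $x\in\{0,1\}^s$ and $O(m)$ work space that accepts at most one $x$ for every instance.

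**Theorem 4.2 (Work barrier).** *Witness existence for any unique-witness verifier reduces, in time $2^{s/2+o(s)}$, to one membership query for a fixed unambiguous grammar.*

*Consequently, let $0<\varepsilon\le1$, and suppose that every unambiguous language has a PRAM recognizer whose processors times steps is $O(n^{2-\varepsilon})$. Then every such witness-existence problem can be solved in time $2^{(1-\varepsilon/2)s+o(s)}$.*

By fixing witness bits one at a time, this would invert every injective logspace-computable function exponentially faster than exhaustive search. The theorem does not bound tokens times loops by $n^2$, because one attention layer can perform quadratically many comparisons.

**Enforcing unambiguity.** In both reductions, a parse selects one row from each of many tables. A single parse cannot check that its rows are valid. However, a row selected by one parse and skipped by another is checked completely. We make any disagreement between two parses spread until they have jointly verified two distinct solutions of a problem that has at most one (Appendix D).

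## 5 RELATED WORK

**Parallel parsing and transformers.** Chytil et al. (1991) evaluate the unique-path graphs of unambiguous grammars in parallel. Jerad et al. (2026) and Anonymous (2026) give transformer constructions, and we use the latter's matrix-product queries inside each band. Processing the chart in bands follows Larmore & Rytter (1998), who obtain sublinear time with nearly optimal work. These algorithms retain the chart. Our contribution is to stream it at sublinear depth.

**Space and sparsity.** Earley (1970) parses unambiguous grammars in quadratic time and space. Polynomial time with polylogarithmic space is known for deterministic languages (Cook, 1979) and, through Buntrock et al. (1991), for unambiguous linear languages. Inaba (2026) charts the sparser side of each rule and obtains $O(n^{3/2})$ expected time on random words. Our covers use a related product inequality at each split position and apply to every word. General space-efficient schedules have an overhead proportional to processors times depth (Blelloch et al., 1999), which is too large here. Our regeneration schedule resembles the dyadic schedule for online multiplication (Fischer & Stockmeyer, 1974).

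**Hardness.** Abboud et al. (2015) give conditional time bounds for general grammars, and Abboud et al. (2016) base fine-grained reductions on space-bounded verification. Unambiguous circuits were studied by Lange & Rossmanith (1990). The space question in Section 4.1 is analogous to the one for directed reachability (Barnes et al., 1998). Splitting a computation history into two pushdown checks is due to Hartmanis (1967).

## 6 CONCLUSION

Fixed unambiguous grammars can be parsed with subquadratic storage and sublinear depth simultaneously. Three limitations remain. We do not obtain quadratic storage at polylogarithmic depth. Our strictly causal construction has only a polynomial loop bound. Finally, the barriers rest on the hardness of the two problems in Section 4, which we have not derived from more standard hypotheses.

## REFERENCES

A. Abboud, A. Backurs, and V. Vassilevska Williams. If the current clique algorithms are optimal, so is Valiant's parser. *FOCS*, 2015.

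A. Abboud, T. D. Hansen, V. Vassilevska Williams, and R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou. More asymmetry yields faster matrix multiplication. *SODA*, 2025.

Anonymous. Exact parsing with looped transformers: Storage, depth, and scheduling. Submitted to ICLR 2027, 2026.

G. Barnes, J. F. Buss, W. L. Ruzzo, and B. Schieber. A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing*, 27(5), 1998.

K. E. Batcher. Sorting networks and their applications. *AFIPS Spring Joint Computer Conference*, 1968.

G. E. Blelloch, P. B. Gibbons, and Y. Matias. Provably efficient scheduling for languages with fine-grained parallelism. *Journal of the ACM*, 46(2), 1999.

G. Buntrock, B. Jenner, K.-J. Lange, and P. Rossmanith. Unambiguity and fewness for logarithmic space. *FCT*, 1991.

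M. Chytil, M. Crochemore, B. Monien, and W. Rytter. On the parallel recognition of unambiguous context-free languages. *Theoretical Computer Science*, 81(2), 1991.

S. A. Cook. Deterministic CFL's are accepted simultaneously in polynomial time and log squared space. *STOC*, 1979.

J. Earley. An efficient context-free parsing algorithm. *Communications of the ACM*, 13(2), 1970.

M. J. Fischer and L. J. Stockmeyer. Fast on-line integer multiplication. *Journal of Computer and System Sciences*, 9(3), 1974.

J. Hartmanis. Context-free languages and Turing machine computations. *Proceedings of Symposia in Applied Mathematics*, 19, 1967.

K. Inaba. Average-case parsing of unambiguous context-free grammars. arXiv:2611.38865, 2026.

S. Jerad, A. Svete, S. Hao, R. Cotterell, and W. Merrill. Context-free recognition with transformers. arXiv:2601.01754, 2026.

T. Kasami and K. Torii. A syntax-analysis procedure for unambiguous context-free grammars. *Journal of the ACM*, 16(3), 1969.

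N. Kitaev and D. Klein. Tetra-tagging: Word-synchronous parsing with linear-time inference. *ACL*, 2020.

K.-J. Lange and P. Rossmanith. Characterizing unambiguous augmented pushdown automata by circuits. *MFCS*, 1990.

L. L. Larmore and W. Rytter. Almost optimal sublinear time parallel recognition algorithms for three subclasses of context free languages. *Theoretical Computer Science*, 197, 1998.

W. Merrill and A. Sabharwal. Exact expressive power of transformers with padding. *NeurIPS*, 2025.

OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.

W. Paul, U. Vishkin, and H. Wagener. Parallel dictionaries on 2-3 trees. *ICALP*, 1983.

## A TRANSFORMER SIMULATION

A *cell network* has $M\le n^{O(1)}$ cells with $O(1)$ words each. The first $n$ cells hold the input. Each cell knows $n$ and its index and runs the same fixed program. In one step, every cell reads the displayed word of a cell of its choice and performs $O(1)$ arithmetic operations and comparisons. An additional cell $0$ always displays zero.

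**Lemma A.1.** *For every $\varepsilon>0$, an AHAT with $M+1$ tokens and supplied position fields simulates each step of a cell network in $O(n^\varepsilon)$ loops. If all reads address earlier cells, its heads can be strictly causal.*

*Proof.* (i) *Local computation.* Let $B=\lceil n^{\varepsilon/2}\rceil$. Store each word as constantly many base-$B$ digits, each in an integer residual coordinate. Put $\mathbf e=(1,1,-1,-1)$, and encode control bits $1$ and $0$ as $\mathbf e/2$ and $-\mathbf e/2$. Euclidean normalization fixes these codes. For an integer coordinate $c$, normalizing $(c-\frac12)\mathbf e$ gives exactly the code of the bit $[c\ge1]$.

A fixed ReLU map computes any Boolean function of constantly many such bits exactly. One loop can therefore update the control and add $0$ or $\pm1$ to each integer coordinate. Thus every token runs a counter machine without rounding error. Schoolbook arithmetic on constantly many digits takes $O(B^2)$ loops. A timer pads each step to a common length.

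(ii) *Reads.* A token's key concatenates the normalizations of $(c,1,-c,-1)$ over its position digits $c$. Its query does the same for its address digits. The matching position wins by $\Omega(B^{-4})$ (Anonymous, 2026, Eq. 13), so logarithmic precision preserves the winner.

During a read, every token transmits its displayed digits in unary through one control bit, using $B$ loops per digit. The head's value is this bit times $\mathbf e$. The head adds it to a scratch block holding $-\mathbf e/2$, which the ReLU map then reads and resets. Outside read phases every transmitted bit is zero, so the head writes zero whatever its scores. If the addressed position is earlier, a causal mask does not change the winner. ∎

A PRAM step with $p$ processors and $S$ words takes $\tilde O(1)$ steps on $O(p+S)$ cells. This is the standard simulation that sorts requests together with memory records (Batcher, 1968). Hence Theorem 3.1(ii) follows from part (i) and Lemma A.1.

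## B THE STORAGE–DEPTH TRADEOFF

Let $b$ be the least power of two with $b\ge n/L$, and put $P=nb$. We use $O(nb^{\omega-1+\varepsilon})$ processors, and at least $P$. A *batch* consists of $O(P)$ items. Sorting and prefix sums on a batch take $\tilde O(1)$ steps.

Stored sets are kept in search trees with subtree counts, ordered by port and then length. Each item is entered under all its ports. A batch can be inserted in $\tilde O(1)$ steps (Paul et al., 1983). One processor can search, or select by rank, in $O(\log n)$ steps.

### B.1 Contracting a band

We use the following result, which is Lemma B.1 of Anonymous (2026) and follows the approach of Chytil et al. (1991).

> In an acyclic graph on $V$ vertices with at most one path between any two vertices, the vertices that reach a given set can be found in $O(\log V)$ rounds. Each round uses $O(1)$ pointer operations per vertex and the following queries for every vertex: the numbers of its out-neighbors currently marked true and marked unresolved, and the identity of the unresolved one when it is unique.

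**Lemma B.1 (Band closure).** *Let $h\le b$ and $t\ge h$. Given $X_h$ and a set $Y$ of true items with lengths in $(t,t+h]$, one can compute in $\tilde O(1)$ steps all items of length at most $t+h$ obtainable from $Y$ by repeatedly joining with true items. This uses $O(nh^{\omega-1+\varepsilon})$ processors and words.*

*Proof.* Consider the items of $Y$ that start in $[ah,(a+1)h)$. Everything obtainable from them starts in $I=((a-1)h,(a+1)h)$ and ends in $J=(ah+t,(a+2)h+t)$. Form a graph on all items, true or false, with these endpoints and with length in $(t,t+h]$. For each rule and split, direct an edge from the parent item to one child whenever that child is a vertex and its sibling is true. Such a sibling lies in $X_h$.

Edges decrease length. A path describes a partial parse tree with one hole. Two distinct paths with the same ends describe distinct partial trees with the same yields on both sides of the hole. Filling both holes with one fixed tree gives two trees for one word, a contradiction. This also excludes parallel edges.

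Let $U_B$ be the $I\times J$ indicator matrix of the vertices with nonterminal $B$ and a given mark. Let $T^I_B$ and $T^J_C$ be the indicators of $X_h$ on $I\times I$ and $J\times J$. The required counts for nonterminal $A$ are the entries of

$$\sum_{A\to BC}\left(U_BT^J_C+T^I_BU_C\right).$$

When a count is one, the nonzero product identifies the rule and side. Repeating that product with each term weighted by its inner index gives the split. A fixed bilinear algorithm, with denominators cleared, computes these products in $\tilde O(1)$ steps using $O(h^{\omega+\varepsilon})$ processors and $O(\log n)$-bit integers. Apply the cited result to all $O(n/h)$ values of $a$ in parallel. ∎

We first use this lemma to compute $X_b$. Given $X_h$ with $h<b$, list the joins of two members of $X_h$ by prefix sums. There are $O(nh)$ of them, because their results are distinct. Apply the lemma with $t=h$ to the results longer than $h$. Every item of $X_{2h}\setminus X_h$ is obtained, since its minor part lies in $X_h$. Doubling from $h=1$ gives $X_b$, which we retain.

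### B.2 Traversing a tree in small space

Put $\lambda=\lceil\log_2N\rceil+1$. Tree sizes up to $N$ fall into $\lambda$ *classes* $(\gamma/2,\gamma]$, for $\gamma=1,2,4,\ldots$

**Lemma B.2 (Bounded traversal).** *Consider a tree with at most $N$ nodes, each named by $O(1)$ words. Suppose that the number of successors of a node, and its $a$th successor, can be computed in $\tilde O(1)$ time. Given $1\le\beta\le2N$, one processor can decide whether the tree has at most $\beta$ nodes in $\tilde O(\beta)$ time and $O(n^\varepsilon)$ words. If it does, the processor can count the nodes, or list each exactly once, within the same bounds.*

*Proof.* The first-child/next-sibling representation makes the tree binary without changing its size. A nonroot node is named by its predecessor and its index. Let $\sigma=\lceil n^\varepsilon\rceil$. If $\beta\le\sigma$, run depth-first search for at most $\beta+1$ nodes.

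Otherwise keep a count and a frontier of disjoint subtrees, initially the whole tree. Stop when the frontier is empty or the count exceeds $\beta$. If the frontier has fewer than $\sigma$ members, count the root of one and replace it by its children.

If the frontier has $\sigma$ members, test all of them recursively with budgets $\gamma=1,2,4,\ldots\le2\lambda\beta/\sigma$. Stop at the first $\gamma$ whose class contains at least $\sigma/\lambda$ members. Remove those members and add their sizes to the count. Some class always has this many members. If the search does not reach it, those members together contain more than $\beta$ nodes, and we report that the tree is too large.

Suppose a recursive call with budget $\gamma$ costs at most $\kappa\gamma$. A successful search costs $O(\sigma\kappa\gamma)$ and removes more than $\sigma\gamma/(2\lambda)$ nodes. All searches before the last therefore cost $O(\lambda\kappa\beta)$. The last has the same bound because of the limit on $\gamma$.

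Each recursion level thus multiplies the overhead by $O(\lambda)$, and it divides the budget by at least $\sigma/(2\lambda)$. There are $O(1/\varepsilon)$ levels, each using $O(\sigma)$ words. To list the nodes, output each counted root and recursively list each removed subtree. ∎

### B.3 Streaming a forest

Let $h$ be a multiple of $b$. A *join forest* on $X_h$ makes each item either a root or a successor of one of its parts, subject to three conditions.

1. The items of $X_b$ are roots.
2. Every other item whose minor part lies in $X_b$ is a successor of its major part.
3. Successors can be counted and indexed in $\tilde O(1)$ time.

The procedure below pauses at $t=b,2b,\ldots$ Each root outside $X_b$ must be supplied exactly once, at a pause $t$ smaller than its length. Roots are supplied in *groups*. A group consists of $O(P)$ lists whose entries can be counted and indexed in $\tilde O(1)$ time.

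**Lemma B.3 (Streaming).** *The items of a join forest can be emitted in batches, each exactly once, in $\tilde O(h/b)$ steps plus $\tilde O(1)$ steps per supplied group. The working storage is $O(n^{1+\varepsilon}b^{\omega-1})$. If the roots of length at most $t$ have been supplied on time, then all of $X_t$ has been emitted by pause $t$.*

*Proof.* Maintain a *pool* of items whose subtrees are disjoint and entirely unemitted.

(i) *Draining.* When the pool has at least $P$ items, assign a processor to each of $P$ of them. Apply Lemma B.2 with budgets $\gamma=1,2,4,\ldots$ until the class of $\gamma$ contains at least $P/\lambda$ of their subtrees. This happens by the pigeonhole principle. Emit those subtrees in parallel and delete their roots from the pool.

A drain takes $\tilde O(\gamma)$ steps and emits more than $P\gamma/(2\lambda)$ items. All drains together therefore take $\tilde O(|X_h|/P)=\tilde O(h/b)$ steps. They use $O(Pn^\varepsilon)$ words.

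(ii) *Inserting.* To insert a group, use prefix sums to expand it $P$ entries at a time. After each expansion, drain until fewer than $P$ items remain. The pool never exceeds $2P$ items. Apart from drains, a group with $z$ entries costs $\tilde O(1+z/P)$ steps.

(iii) *Advancing.* First emit $X_b$ and insert its successors. After pause $t$, remove the pool items with lengths in $(t,t+b]$ and apply Lemma B.1 to them. If an item and one of its parts both lie in this band, the other part is shorter than $b$. Condition 2 then makes the item a successor of the part in the band. The closure therefore consists exactly of the removed items and their descendants in the band. It has $O(P)$ items. Emit it, insert its successors beyond the band, and enter pause $t+b$.

Each operation preserves the following invariant: the unemitted nodes of the trees supplied so far are partitioned by the subtrees of the items that are in the pool or awaiting insertion. At pause $t$, all these items are longer than $t$. This proves the emission claims. Each item is inserted at most once and there are $h/b$ bands, which gives the time bound. ∎

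### B.4 Constructing covers

A *cover* for $X_h$ is a set of true items that contains $X_b$ and at least one part of every item of $X_h\setminus X_b$.

**Lemma B.4 (Replay).** *Given a stored cover $C$ for $X_h$ and a multiple $v\le h$ of $b$, one can emit $X_v$ without repetition in $\tilde O(v/b)$ steps.*

*Proof.* Make an item of $X_v\setminus X_b$ a successor of its major part if its minor part is in $C$. Otherwise make it a successor of its minor part; its major part is then in $C$.

The successors of $x$ are its joins with members of $C$ that have length in $(b,v]$, with the restriction that $x$ must be the major part if $x\in C$. In each opposite port these partners form an interval of lengths, so they can be counted and indexed. This is a join forest with no roots outside $X_b$. Apply Lemma B.3. ∎

**Lemma B.5 (Doubling).** *Let $h=2^rb$. Given a stored cover for $X_h$, one can construct a cover for $X_{2h}$ of size $O(n^{3/2}+P)$ in $\tilde O(h/b)$ steps.*

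*Proof.* (i) *Stored items.* Call a port *dense* if it contains more than $\sqrt n$ items of $X_h$. One replay of $X_h$ identifies the dense ports. A second collects the set $K$ consisting of $X_b$ and all items of $X_h$ that lie in some port that is not dense. Then $|K|=O(n^{3/2}+P)$.

Define a join forest on $X_{2h}$ as follows. An item outside $X_b$ is a successor of its major part if its minor part is in $K$, and is a root otherwise. Successors again correspond to intervals in the ports of $K$.

Stream this forest by Lemma B.3. Whenever an emitted item belongs to a port opposite a dense port, store it in a set $W$ of *waiting* items. Each waiting item takes part in more than $\sqrt n$ joins. By (1), $|W|\le2N/\sqrt n=O(n^{3/2})$.

(ii) *Supplying roots.* At pause $t$, perform one *pass* for each $v\in\{b,2b,4b,\ldots,h/2\}$ that divides $t$. The pass replays $X_{2v}$ with a separate pool, using the old cover. For every emitted $u\notin K$ with $|u|>v$, it supplies the joins of $u$ with those $x\in W$ for which

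$$t-v<|x|\le t,\qquad |x|+|u|\le2h,\qquad x\text{ is the major part.}$$

These partners form intervals, so each batch of the replay produces one group. The replay is suspended while that group is inserted.

Every supplied item is a root and is longer than $t$. Items added to $W$ during the pass are also longer than $t$, so they do not affect it.

(iii) *Completeness.* Let $y$ be a root outside $X_b$, with major part $x$ and minor part $u$. Then $u\in X_h\setminus K$. Its port is dense, so $x$ enters $W$ when it is emitted. There is exactly one scale with $v<|u|\le2v$, and exactly one multiple $t$ of $v$ with $t-v<|x|\le t$. Moreover,

$$t<|x|+v<|y|.$$

By induction on the pauses, Lemma B.3 shows that $x$ has been emitted by pause $t$. Hence $y$ is supplied exactly once and on time. Every item of $X_{2h}\setminus X_b$ has its minor part in $K$ or its major part in $W$, so $K\cup W$ is a cover.

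(iv) *Cost.* Scale $v$ has $O(h/v)$ passes. Each takes $\tilde O(v/b)$ steps and supplies $\tilde O(v/b)$ groups. Summing over the $O(\log n)$ scales and adding the cost of the outer stream gives $\tilde O(h/b)$. ∎

### B.5 Completion of Theorem 3.1

Start with the cover $X_b$ and double until $h\ge n$, discarding each old cover. A final replay emits the chart and decides membership. The total is $\tilde O(n/b)=\tilde O(L)$ steps. At most two streams are active at once, so storage is $O(n^{3/2}+n^{1+\varepsilon}b^{\omega-1})$.

To recover the tree, we apply this procedure to a larger grammar. Refine each nonterminal so that it records whether it is a left child, a right child, or the root, and whether it rewrites to a terminal. Remove useless symbols, and let $S$ be the nonlexical root symbol. Add $\bar S\to\#$ and, for each rule $\rho=(A\to BC)$, the rules

$$\bar B\to C\bar A,\qquad \bar C\to\bar AB,\qquad D_\rho\to\bar AB,\qquad R_\rho\to CD_\rho.$$

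Derivations of $v\#u$ from $\bar A$ correspond bijectively to partial trees $S\Rightarrow^*uAv$. These are unique by the hole-filling argument of Lemma B.1. Derivations from $D_\rho$ form a subset of those from $\bar C$. Derivations of $v\#u$ from $R_\rho$ correspond to parse trees of $uv$ whose node with split position $|u|$ uses $\rho$. Thus the enlarged grammar satisfies Section 2.1.

Stream the chart of $w\#w$, retaining only the items $R_\rho[k,k+n+1)$ with $0<k<n$. If $w$ is accepted, they give the rule at every split position.

These local labels determine the tree, as in tetra-tagging (Kitaev & Klein, 2020). At each position, write a closing bracket if the node has a nonlexical left child, and then an opening bracket if the node is itself a left child. Between a left child and its parent lies only that child's right subtree, so matching brackets give exactly the left-child edges between nonlexical nodes. Right-child edges are symmetric. Brackets can be matched in $\tilde O(1)$ steps by prefix sums and sorting. ∎

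## C THE STRICTLY CAUSAL CONSTRUCTION

We prove Theorem 3.2 by describing a cell network that works in *sweeps*. In each sweep the cells act in order. Each updates its $O(\log n)$ bits by a logspace computation on the sweep number, its own contents, and the earlier cells. Giving each cell a fixed polynomial time slot, Lemma A.1 implements polynomially many sweeps with a strictly causal AHAT.

**Light parts.** The *rank* of an item in a port is its position in order of length. In each join, call the part of smaller rank *light*, choosing the left on ties, and call the other part *heavy*. Opposite ports $Q,Q'$ contribute at most $2\min(|Q|,|Q'|)\le2\sqrt{|Q||Q'|}$ light parts. By (1) and Cauchy–Schwarz, only $O(n^{3/2})$ items are ever light. Linking each true item to its heavy part defines the *heavy forest*.

**Layout.** Put $\tau=\lceil\sqrt n\rceil$. Cells after the input receive permanent roles, from left to right. An *archive cell* holds one true item. For each $\ell=1,\ldots,n$, there is a *bank* of $\tau$ consecutive cells. Let $K_\ell\subseteq X_\ell$ be the set archived before bank $\ell$. We maintain two conditions.

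1. $K_\ell$ contains $X_1$ and the light part of every item of $X_\ell\setminus X_1$.
2. Each component of the heavy forest restricted to $X_\ell\setminus K_\ell$ has at most $\tau$ items.

**Operation of a bank.** The sweep number cycles through the $O(n^3)$ choices of a rule and positions $i<k<j$. If both chosen parts lie in $K_\ell$ and their join has length at most $\ell$ and is not in $K_\ell$, the first cell displays that join. Otherwise the bank is empty.

Each subsequent cell displays the first new item, if any, that has length at most $\ell$, lies outside $K_\ell$, and joins an item displayed earlier in the bank with a member of $K_\ell$. By condition 1, that member is the light part. The bank therefore explores one component, and condition 2 ensures that it finishes.

The shortest item of any component has both parts in $K_\ell$. Hence the items displayed during one cycle are exactly $X_\ell\setminus K_\ell$. Any later cell can test membership in $X_\ell$ by reading the archive and watching one cycle.

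**Assigning roles.** The first unassigned cell continues a partly assigned bank if there is one. Otherwise, suppose banks $1,\ldots,\ell-1$ are complete. The cell can test membership in $X_{\ell-1}$, and therefore in $X_\ell$ by trying all splits. For $\ell=1$ it reads the input.

With these tests it can compute ranks, parts, and component sizes in logarithmic space. In particular, two items share a component exactly when following unarchived heavy parts leads them to the same item. The cell performs the first applicable action:

- If condition 1 fails, archive a missing item.
- If a component has more than $\tau$ items, archive a centroid, that is, an item whose removal leaves pieces of at most half the size.
- Otherwise begin bank $\ell$.

Each decision takes polynomially many sweeps. After bank $n$, the next $2n-1$ cells record the parse tree by testing rules and splits. All remaining cells copy the decision.

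**Storage.** Let $\Phi=\sum_T\max(0,|T|-\tau/2)$, summed over the current components. Passing from $\ell-1$ to $\ell$ adds items with at most one incident edge each, so each new item raises $\Phi$ by at most one. Archiving never raises $\Phi$.

Archiving a centroid of a component of size $z>\tau$ lowers $\Phi$ by at least $\tau/2$. Indeed, the decrease is at least $z-\tau/2$, $z/2$, or $\tau/2$, according as zero, one, or several pieces exceed $\tau/2$. Thus at most $2N/\tau$ centroids are archived. Together with the light parts and the $n\tau$ bank cells, this gives $O(n^{3/2})$ cells. ∎

## D PROOFS OF THE BARRIERS

### D.1 Compiling local constraints into a grammar

A *layout* is a sequence of nodes of the form `start` Block `start′`, where

Block → `end` `end′` | `left` Block `right` | `left′` Block `mid` Block `right′`.

We call the second form a *step* and the third a *fork*. Each block receives three wires: a left register $\ell$, a control word $\pi$, and a right register $r$. Subscripts denote the wires of its sub-blocks, and $\eta,\mu,\nu$ are internal wires.

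| Node | Receives | Sends | Pops | Pushes |
|---|---|---|---|---|
| `start` | | $\ell$ | | $\ell$ |
| `start′` | | $\pi,r$ | $r,\pi$ | |
| `end` | $\ell,\pi$ | | $\ell$ | $\pi$ |
| `end′` | $r$ | | | $r$ |
| `left` | $\ell,\pi$ | $\eta,\ell_1$ | $\ell$ | $\pi,\eta,\ell_1$ |
| `right` | $\eta,r$ | $\pi_1,r_1$ | $r_1,\pi_1,\eta$ | $r$ |
| `left′` | $\ell,\pi$ | $\eta,\mu,\ell_1$ | $\ell$ | $\pi,\eta,\mu,\ell_1$ |
| `right′` | $\eta,r$ | $\nu,\pi_2,r_2$ | $r_2,\pi_2,\nu,\eta$ | $r$ |
| `mid` | $\mu,\nu$ | $\pi_1,r_1,\ell_2$ | $r_1,\pi_1,\mu$ | $\nu,\ell_2$ |

The last two columns show how a stack matches the ends of every wire in a left-to-right scan. By induction, each block pops $\ell$ and leaves $\pi,r$.

In the *dependency order*, the start nodes come first. Each block's own nodes follow in the order left, right, middle, before the nodes of its sub-blocks. Senders then precede receivers.

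A *labeling* assigns a binary word to every wire, and hence a tuple to every node. Fix a polynomial-time predicate that declares certain tuples *legal* for each node type. Two labelings of one layout *conflict* if they are distinct, agree at both start nodes, and have at every node either equal tuples or two legal tuples.

**Lemma D.1 (Compiler).** *If no layout has conflicting labelings, there is a fixed unambiguous grammar with the following property. Suppose we are given a layout and, for each node, a nonempty table of legal tuples, with a single tuple at each start node. Let there be $T$ tuples in total, each of length at most $z$. In time $T(z+\log T)^{O(1)}$ one can construct a word that the grammar generates exactly when some labeling takes all its tuples from the tables.*

*Proof.* (i) *Encoding.* A word has one zone per node, and each zone is a list of rows. A row has the form

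$$c_0\;\$\;c_1^{\rm rev}\;\$\;c_2\;\$\cdots\$\;c_{2k+1}^{\rm rev}.$$

The $c_i$ are equal-length configurations of a fixed one-tape machine, whose halting configurations are their own successors. The initial configuration contains the node type, a reversed *key*, the reversed labels to be popped, and the labels to be pushed. The machine accepts, in polynomial time, if the tuple is legal and the key is its encoding in a fixed prefix-free binary code.

A zone starts with an address. Between consecutive rows is an edit that deletes a suffix of the address, changes a final $0$ to $1$, and appends new bits. Successive addresses therefore increase strictly in lexicographic order.

(ii) *Automaton.* A pushdown automaton checks all delimiters and node types, and requires exactly one row in each start zone. It marks the stacked words $\eta,\mu,\nu$ with the type of node that pushed them, which lets it check the layout. In each zone it nondeterministically selects one row. Until then, it maintains the address on top of its stack and rejects impossible edits.

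At the selected row, it pops the address against the key, and then pops and pushes labels as in the table. It also checks $c_{2i-1}\vdash c_{2i}$ for all $i$. At every other row, it checks $c_{2i}\vdash c_{2i+1}$ for all $i$, and that the last configuration accepts. Each successor check is deterministic: push one configuration and compare it locally with the next while popping. The selections are the only nondeterministic choices.

(iii) *Unambiguity.* Take two distinct accepting runs on any word. They define labelings of the same layout. Where they select the same row, their tuples are equal. Where they select different rows, each of the two rows is selected by one run and skipped by the other. Both histories are then valid, so both tuples are legal. The keys equal different addresses, so the tuples differ.

The two labelings would therefore conflict. Hence there is at most one accepting run, and the standard conversion gives an unambiguous grammar.

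(iv) *Completeness.* Given tables, sort each by key and write correct histories and edits. Accepting runs then correspond exactly to labelings drawn from the tables. ∎

We use two facts about conflicting labelings. A wire with different labels makes its receiver legal in both. Also, the first differing node in dependency order is legal in both and receives equal labels, so it must be a node whose outputs involve a choice.

### D.2 Proof of Theorem 4.1

**Program.** Split the main tape into thirds. The left register holds two thirds and the right register holds the other. The control word contains $y$, $1^s$, the level $d$, a program counter, the location of each third, and the remaining configuration of $f$. It also contains two $m$-bit words: the current guess $e$ and a *tag* $z$. Each of the wires $\eta,\mu,\nu$ carries a copy of the control word.

A fork duplicates the tape. Suppose the left register holds $(g_1,g_2)$ and the right register holds $g_3$.

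- `left′` sends $g_1$ on $\eta$, $g_2$ on $\mu$, and $(g_1,g_2)$ on $\ell_1$.
- `right′` sends $g_3$ on $\nu$ and $g_1$ on $r_2$.
- `mid` sends $g_3$ on $r_1$ and $(g_2,g_3)$ on $\ell_2$.

Both sub-blocks receive the entire tape, while each node sees only two thirds of it.

A *round* at level $d\ge1$ proceeds as follows.

1. In one step, `left` guesses $e$.
2. Two levels of forks create four branches, indexed by bits $(a,c)$.
3. Each branch simulates $f(y,d,e,a,\cdot)$ for a fixed number $2^{O(m)}$ of steps. A node executes the next machine transition if it holds the scanned tape cell.
4. The last `right` node requires that $f$ has halted without failing. It decrements $d$, keeps the tag if $c=0$, and replaces the tag by $e$ if $c=1$.

A tuple is legal if it is well formed, its node type agrees with the program counter, and its outputs follow this program. An `end` node requires $d=0$. All tuples at `end′` and at the start nodes are legal. The guess is the only choice made after the start nodes.

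**Absence of conflicts.** Fix two conflicting labelings. We prove the following claim by induction on $d$.

> Suppose a guessing node is legal in both labelings, with the same $(y,s,d)$, and outputs different pairs $(z,e)$. Then, in each labeling, the guessed term of gate $(d,g)$ is true, where $g$ is the tape entering that step.

Every subsequent node of the round receives the differing pair. It is therefore legal in both labelings and passes the pair on, until the tag is updated. So the four branches exist and compute $f$ correctly in both labelings.

Fix $a$. Since the pairs $(z,e)$ differ, the new tags differ for at least one value of $c$. The next node on that branch is then legal in both labelings. If $d=1$, the child gate is true by definition. Otherwise that node is a guessing node with different tags, and induction shows that the child gate is true in each labeling. This holds for both values of $a$, which proves the claim.

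The first differing node is a guessing node with different guesses. The control word and both registers entering its step come from earlier nodes, so they agree. By the claim, one gate has two true terms. This contradicts unambiguity of the family.

**Size.** For an instance $(y,s)$, use the layout prescribed by the program, starting at level $m$ with tape $0^s$ and tag $0^m$. It has $4^m2^{O(m)}$ nodes. At every other node than the two start nodes, list all well-formed legal tuples for this instance by enumerating inputs and guesses. There are $2^{2s/3+O(m)}$ of them, each of length $2^{O(m)}$. By induction on $d$, a labeling from these tables exists exactly when the output gate is true.

Lemma D.1 produces the word in time $2^{2s/3+o(s)}$. Storing it and running the assumed recognizer gives the stated time and space bounds. ∎

### D.3 Proof of Theorem 4.2

**Program.** No tuple is legal at a fork node. Regard the `left` and `right` nodes as alternating moves, with odd numbers on the left. Every label has a header $(y,1^s,t)$, where $t$ numbers the move that receives it. A legal move requires equal input headers of its own parity. It outputs $t+1$ on its control wire and $t+2$ on its register.

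Split the witness into chunks of at most $m$ bits, all full except possibly the last. Moves 1 and 2 guess the odd and even chunks, respectively. All later moves copy their half unchanged.

There follows one *phase* per chunk. Every phase has the same odd number $2^{O(m)}$ of moves, so the side holding chunk $c$ makes the first and last moves of phase $c$. The first move writes chunk $c$ and the verifier's initial configuration into the control word. Each later move copies this chunk, and executes a verifier transition unless that transition reads the other side's half. The last move requires an accepting configuration. Phases are long enough for any accepting computation to finish.

Moves after the last phase are idle. An end node is legal only if the move number on its register exceeds the last move of the last phase.

**Absence of conflicts.** In conflicting labelings, the first differing node guesses different halves under the same header. Its register output differs, so the next node on that side is legal in both labelings and preserves the difference. This continues to the end node. Hence all phases are present, and all moves of that side are legal.

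Choose a chunk $c$ on which the halves differ. The first move of phase $c$ puts different chunks into the control word. Every move of that phase, on both sides, is therefore legal in both labelings. Each labeling thus contains a correct accepting computation on a witness that stays fixed throughout the phase. The two witnesses differ and belong to the same instance, a contradiction.

**Size.** The layout for an instance has $2^{O(m)}$ nodes. Each table, restricted to the node's intended header, has $2^{s/2+O(m)}$ tuples. A labeling from these tables exists exactly when a witness exists. Lemma D.1 produces the word in time $2^{s/2+o(s)}$. Simulating the assumed PRAM sequentially then takes time $2^{(1-\varepsilon/2)s+o(s)}$. ∎
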